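# MCMC using *blocked* bouncy Hamiltonian dynamics: Square-root acceleration requires Newton's second law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouncy Hamiltonian dynamics shares with Hamiltonian Monte Carlo (HMC) the reversibility, volume preservation and energy conservation that make proposals rejection-free. Its coordinate-wise version, with one inertia for each block of coordinates, interpolates between the Hamiltonian bouncy particle sampler and the Hamiltonian zig-zag. We ask whether it also shares HMC's ability to explore a log-concave target of condition number $\kappa$ in time $\sqrt\kappa$. In general it does not. We prove that a deterministic blockwise sampler can attain this rate uniformly in dimension only if it has a momentum, meaning a square-integrable function of the state whose weak time derivative is the force. We then show that bouncy dynamics in two or more dimensions has none. Consequently, for every fixed block size greater than one, the worst-case cost is of order exactly $\kappa$, whatever the travel time and the rate of inertia refreshment. For blocks of size one it is $\sqrt\kappa$ with unit speeds but $\kappa$ with Gaussian velocities. The failure also occurs in fixed dimension, where the square-root rate holds for exactly two partitions, the coarsest and the finest. Every other partition loses a power of $\kappa$.

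*Keywords:* billiards, condition number, Hamiltonian zig-zag, hierarchical models, spectral gap

## 1 Introduction

Hamiltonian Monte Carlo (HMC; Duane et al., 1987) can follow a narrow ridge of a posterior without losing its direction. On a log-concave target with condition number $\kappa$, a diffusive sampler needs time of order $\kappa$ to travel the length of the ridge. HMC with randomized travel time needs only $\sqrt\kappa$ (Lu and Wang, 2022; Monmarché and Wang, 2026; Mitra et al., 2026), and no lift of the Langevin diffusion does better (Eberle and Lörler, 2024a).

Chin and Nishimura (2024) introduced *bouncy Hamiltonian dynamics*, in which a scalar inertia absorbs changes in potential energy and the velocity is reflected when the inertia is exhausted. The dynamics has the three properties that justify HMC as a rejection-free Metropolis proposal. They also define a version for each partition of the coordinates into blocks. A single block gives their Hamiltonian bouncy particle sampler (HBPS), and singleton blocks give the Hamiltonian zig-zag of Nishimura et al. (2024). Intermediate partitions are natural in hierarchical models, and a related two-block dynamics underlies their joint update of a phylogenetic model. They further show that HBPS dynamics does not arise from any kinetic energy. We ask whether this failure to be Hamiltonian has a price.

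The closest earlier results concern the stochastic counterparts of the two extreme partitions. Bierkens et al. (2025) show that, on Gaussian targets with two length scales, the bouncy particle sampler is ballistic and the Markovian zig-zag is typically diffusive. Nishimura et al. (2024) find empirically that the deterministic zig-zag avoids this diffusion, and attribute the gain to its memory. One might therefore expect the inertia to do the same for blocked bouncy particle samplers (Goldman and Singh, 2021). We know of no previous analysis of the deterministic dynamics for intermediate partitions.

In this work, we show that memory is not enough. Any deterministic sampler that treats blocks separately, and is accelerated uniformly in their number, must satisfy a weak form of Newton's second law. The proof couples many blocks weakly to one hyperparameter, as in the heat bath models of Zwanzig (1973). It draws on the connection between conserved quantities and ballistic transport that goes back to Mazur (1969). We then exhibit a target on which the force along HBPS trajectories has a nonzero time average, which rules out Newton's law.

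These two facts determine the worst-case cost for every fixed block size. It is of order $\kappa$, with the sole exception of the unit-speed Hamiltonian zig-zag. A separate averaging argument shows that the loss does not depend on having many blocks. In any fixed dimension, each partition other than the two extremes costs at least $\kappa^{1/2+\alpha}$, for a universal $\alpha>0$.

Our contribution is the necessary condition and the lower bounds. The accompanying upper bounds use familiar test functions from hypocoercivity (Dolbeault et al., 2015; Lu and Wang, 2022; and, for billiards, Eberle and Lörler, 2024b). We prove them to complete the classification.

## 2 Background

### 2.1 Bouncy Hamiltonian dynamics with one inertia per block

Throughout, a *potential* is a strongly convex function with Lipschitz gradient, and the target is $\pi\propto e^{-U}$ for a potential $U$ on $\mathbb R^d$. We use the constant surrogate of Chin and Nishimura (2024), so that trajectories are piecewise linear.

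Let $\mathcal J$ be a partition of $\{1,\dots,d\}$. Each block $J\in\mathcal J$ has a position $x_J$, a velocity $v_J$ and an inertia $\iota_J\ge0$, which evolve as
$$\dot x_J=v_J,\qquad \dot v_J=0,\qquad \dot\iota_J=-v_J^\top\partial_JU(x).$$
When $\iota_J$ reaches zero, $v_J$ is replaced by
$$\mathsf R_fv_J=v_J-2\frac{v_J^\top f}{|f|^2}f,\qquad f=\partial_JU(x).$$
Under the stationary law $\mu$, the position, velocities and inertias are independent, with $x\sim\pi$ and $\iota_J\sim\mathrm{Exp}(1)$. We consider *Gaussian* velocities, $v_J\sim N(0,I)$, and *spherical* velocities, uniform on the sphere of radius $|J|^{1/2}$. All expectations and $L^2$ norms $\|\cdot\|$ are taken at stationarity.

**Lemma 2.1.** *The dynamics is defined for all time from almost every state, is time-reversible, and preserves $\mu$. For any function $G\ge0$ of the state just before a bounce,*
$$E\sum_{\text{bounces of }J\text{ in }[0,t]}G=t\,E\big[(v_J^\top\partial_JU)^+\,G\,\big|\,\iota_J=0\big].\tag{1}$$

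The first sentence is due to Chin and Nishimura (2024) under different regularity conditions. Supplement A gives the short argument we need.

Both extreme partitions have extra structure. With one block, $h=U(x)+\iota$ is conserved, and the dynamics is the billiard in $\{U\le h\}$ used in ideal reflective slice sampling (Neal, 2003). With singleton blocks, $\iota_i/v_i$ is continuous across bounces and has derivative $-\partial_iU$. When $v_i=\pm1$, this is the Laplace momentum of the Hamiltonian zig-zag.

### 2.2 Simulated time per effective sample as a measure of cost

One iteration of the sampler redraws the auxiliary variables and runs the dynamics for a time $T$. We allow $T$ to be fixed, or random and independent of the state, with $0<E[T]<\infty$. The positions form a reversible chain with Dirichlet form and spectral gap
$$\mathcal E_T(f)=\tfrac12E\big[\{f(x(T))-f(x(0))\}^2\big],\qquad \mathrm{gap}_T=\inf_f\frac{\mathcal E_T(f)}{\operatorname{Var}_\pi f}.$$
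The largest integrated autocorrelation time is $2/\mathrm{gap}_T-1$. We therefore define the cost under optimal tuning as
$$\mathcal C(U)=\inf_T\frac{E[T]}{\mathrm{gap}_T}.$$

Let $\mathcal U_\kappa$ be the class of potentials with $\kappa^{-1}I\preceq\nabla^2U\preceq I$ almost everywhere. This normalization loses nothing, since dilating a target dilates the bouncy trajectories and their durations by the same factor. On $\mathcal U_\kappa$, Equation (1) bounds the bounce rate of block $J$ by $|J|^{1/2}$. In the examples behind our negative results, the average bounce rate per block is also bounded below. These results can thus be read equally as counting bounces per block.

## 3 Acceleration and Newton's second law

### 3.1 Extracting a momentum from fast mixing on hierarchical targets

Our first result is not specific to bounces. A *block rule* of size $b$ gives each block $x_J\in\mathbb R^b$ an auxiliary variable $\xi_J$, with a density $\nu$ on some manifold, possibly with boundary. The state evolves as
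$$\dot x_J=v(\xi_J),\qquad\dot\xi_J=Q\{\xi_J,\partial_JU(x)\},$$
where $v(\xi)$ has mean zero and identity covariance. When $\xi_J$ reaches a prescribed set, it may also jump to a value determined by $\xi_J$ and $\partial_JU(x)$. For every number of blocks $n$ and every potential, we require this to define almost everywhere a time-reversible flow that preserves $\pi\otimes\nu^{\otimes n}$ and jumps finitely often in finite time. Standard HMC and the dynamics of Section 2.1 are examples.

We call a rule *accelerated* with constant $\Lambda$ if $\mathcal C(U)\le\Lambda/\sqrt m$ for every $m$-strongly convex potential on any number of blocks.

Consider the rule on a single block with potential $W(y)$. A *test function* is a locally Lipschitz $\phi(y,\xi)$, unchanged by the jumps, for which $\phi$, $\nabla_y\phi$ and the derivative along trajectories,
$$A\phi=v^\top\nabla_y\phi+Q(\xi,\nabla W)^\top\nabla_\xi\phi,$$
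are square integrable. Suppose a square-integrable $p(y,\xi)\in\mathbb R^b$ obeys Newton's law $\dot p=-\nabla W$. Stationarity of $p\phi$ then gives
$$E[p\,A\phi]=E[\phi\nabla W]\quad\text{for every test function }\phi.\tag{2}$$
We call any square-integrable solution of (2) a *momentum* for $W$.

**Theorem 3.1.**

*(a) If a block rule is accelerated with constant $\Lambda$, then every potential $W$ on $\mathbb R^b$ has a momentum $p$, with $\|e^\top p\|\le18\Lambda$ for all unit vectors $e$.*

*(b) Suppose there is a function $p(\xi)$, with $E[|p|^2(1+|v|^2)]<\infty$, such that for every target $p(\xi_J)$ is absolutely continuous with derivative $-\partial_JU$ along almost every trajectory. Then the rule is accelerated.*

The proof is in Supplement B. Part (a) tests the rule on the hierarchical model
$$U_{N,R}(x_0,\dots,x_N)=\frac{|x_0|^2}{2R^2}+\sum_{J=1}^NW\big(x_J-N^{-1/2}x_0\big),\tag{3}$$
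whose condition number is of order $R^2$ uniformly in $N$. If $\phi$ is a test function and $e=E[\phi\nabla W]$ is a unit vector, we show that the hyperparameter satisfies
$$\big\|e^\top\{x_0(t)-x_0(0)\}\big\|\le2\|\phi\|+t\|A\phi\|+tN^{-1/2}\|\nabla_y\phi\|.\tag{4}$$
A nearly conserved quantity that is correlated with the force therefore prevents the hyperparameter from moving ballistically. By duality, the absence of such quantities is equivalent to (2).

### 3.2 HBPS dynamics has no momentum

Let $e_1$ be the first basis vector of $\mathbb R^b$, and define
$$W_*(y)=\tfrac12\rho(y)^2,\qquad\rho(y)=\tfrac23\Big(\sqrt{y_1^2+3|y|^2}-y_1\Big).$$
The level set $\{\rho\le r\}$ is the ball of radius $r$ centered at $re_1/2$. The density $e^{-W_*}$ is thus a skewed Gaussian whose contours are spherical but not concentric.

**Theorem 3.2.** *Let $b\ge2$. For HBPS dynamics on $W_*$, with either velocity law, there is a test function with $A\phi=0$ and $E[\phi\,\partial_1W_*]\ne0$. Hence $W_*$ has no momentum. Moreover,*
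$$\lim_{t\to\infty}\frac1t\int_0^t\nabla W_*\{y(s)\}\,ds\ne0$$
*with positive probability, so no measurable function of the state obeys Newton's law.*

The proof is in Supplement C. To see the reason, take a trajectory that grazes its way around a great circle in a plane containing $e_1$. It spends equal time on the two sides of the ball, but the gradient is larger on the side where the contours are closer together.

Chin and Nishimura (2024, Supplement C) exclude piecewise smooth kinetic energies for every strongly log-concave target in dimension at least three. Theorem 3.2 concerns one target, but it excludes every measurable choice of momentum and covers dimension two. The billiard is of course Hamiltonian for a hard wall. The force exerted by that wall, however, is not $-\nabla W_*$, and the difference matters once the block is coupled to others.

## 4 The cost of blocking

### 4.1 Many blocks of a fixed size: return of random walk behavior

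Let $\mathcal C_b(\kappa)$ be the supremum of the cost of bouncy Hamiltonian dynamics over $U\in\mathcal U_\kappa$, with any number of blocks of size $b$. The constants below depend only on $b$.

**Theorem 4.1.** *As $\kappa\to\infty$,*
$$\mathcal C_b(\kappa)\asymp\begin{cases}\sqrt\kappa&\text{if }b=1\text{ and the velocities are }\pm1,\\ \kappa&\text{if }b=1\text{ and the velocities are Gaussian},\\ \kappa&\text{if }b\ge2,\text{ for either velocity law}.\end{cases}$$
*For $b\ge2$, the lower bound is attained with $O(\kappa)$ blocks. For $b\le2$, it is attained by Gaussian targets with $O(\kappa^4)$ blocks.*

The proof is in Supplement D. In the second case the natural momentum $\iota/v$ fails to be square integrable, and a few slow coordinates hold back the rest. For Gaussian targets with $b=2$, the obstruction comes from triangular orbits of the elliptic billiard.

Refreshing the inertia moves the dynamics toward a piecewise-deterministic Markov process (Chin and Nishimura, 2024), so one may hope that an intermediate amount of memory does better. Suppose that during each trajectory all inertias are redrawn at the times of a Poisson process of rate $\varrho$.

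**Theorem 4.2.** *Let $b\ge2$. For all large $\kappa$ there is a target in $\mathcal U_\kappa$, with $O(\kappa)$ blocks, on which the cost is at least $c\kappa$ for every $\varrho\in[0,\infty)$.*

The proof is in Supplement E.

### 4.2 A fixed partition: only the two extremes are accelerated

The preceding examples grow in dimension with $\kappa$. We now fix $d$ and $\mathcal J$, and let $\mathcal C_{\mathcal J}(\kappa)$ be the supremum of the cost over $U\in\mathcal U_\kappa$. The constants below depend only on $d$.

**Theorem 4.3.** *There is a universal $\alpha>0$ such that the following hold as $\kappa\to\infty$, for either velocity law.*

*(a) If $\mathcal J$ has one block or consists of singletons, then $\mathcal C_{\mathcal J}(\kappa)\asymp\sqrt\kappa$.*

*(b) For every other partition, $c\,\kappa^{1/2+\alpha}\le\mathcal C_{\mathcal J}(\kappa)\le C\kappa$.*

*(c) The lower bound in (b) also holds if one block $J$ with $2\le|J|<d$ follows bouncy dynamics and the other coordinates follow classical Hamiltonian dynamics with Gaussian momentum.*

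The proof is in Supplement F. The smallest instance is the partition $\{1,2\},\{3\}$, where either merging the blocks or splitting the first one restores the square-root rate. The example is again built from $W_*$. As the third coordinate slowly drags the billiard table, the biased force of Theorem 3.2 does net work on it. On almost every averaged orbit this work eventually exhausts the available energy, whichever way the table is dragged.

Part (c) concerns the continuous-time dynamics approximated by the splitting scheme of Chin and Nishimura (2024, Section 5.3). It is a worst-case statement, and does not contradict the gain they observe over conditional updates.

## 5 Discussion

Reversibility, volume preservation and energy conservation guarantee that a proposal is accepted. For samplers that work block by block, acceleration also requires a momentum. An inertia records the work $\int v_J^\top\partial_JU\,dt$, whereas a momentum records the impulse $\int\partial_JU\,dt$. Along a straight segment, work determines impulse only in one dimension. In practice, this favors fixed speeds for singleton blocks, and suggests avoiding larger blocks that cut across a long ridge of the posterior.

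Three questions remain open. First, we have not determined the exponent in Theorem 4.3(b), and the $\alpha$ from our proof is small. Second, the momentum in Theorem 3.1(a) may depend on the target and the position, while the one in (b) may not. We do not know whether every accelerated rule has a momentum of the second kind. Third, our bounds do not cover state-dependent travel times, such as those of the no-U-turn algorithm, or surrogates adapted to the target.

---

# Supplement

Constants $c,C>0$ may change from line to line.

## A Proof of Lemma 2.1

*Proof.* We follow the usual construction of billiard flows (Cornfeld et al., 1982, Chapter 6). Between bounces, the motion follows a divergence-free vector field that is Lipschitz in $(x,\iota)$ and conserves $U+\sum_J\iota_J$. Since $U\to\infty$ along lines, every state with $v\neq0$ reaches a face $\{\iota_J=0\}$ in both time directions.

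Describe a state by its next boundary point and the time needed to get there. By the area formula, $\mu$ becomes the product of Lebesgue measure in time and the finite flux measure $\sum_J(v_J^\top\partial_JU)^+\mu(\,\cdot\mid\iota_J=0)$. In particular, states that next meet a face tangentially, or meet two faces at once, form a null set. The same holds for the previous boundary point, with the negative part in place of the positive part.

The reflections exchange these two flux measures. The map from one bounce to the next therefore preserves a finite measure, and Poincaré recurrence shows that the flight times have an infinite sum almost surely. The dynamics is the suspension flow of this map, which gives invariance and (1). Both free motion and reflection are reversed by $v\mapsto-v$. ∎

## B Proof of Theorem 3.1

*Proof of (a).* Let $m_WI\preceq\nabla^2W\preceq L_WI$, $\delta=N^{-1/2}$ and $R^2\ge1/m_W$. Every vector $a=(a_0,\dots,a_N)$ satisfies
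$$|a|^2\le3|a_0|^2+2\sum_{J\ge1}|a_J-\delta a_0|^2,\qquad\sum_{J\ge1}|a_J-\delta a_0|^2\le2|a|^2.$$
Hence $(3R^2)^{-1}I\preceq\nabla^2U_{N,R}\preceq3L_WI$.

Put $y_J=x_J-\delta x_0$ and $z_J=(y_J,\xi_J)$. At each fixed time, $z_1,\dots,z_N$ are independent with the single-block stationary law. They are also independent of $x_0\sim N(0,R^2I)$ and of its velocity $v_0$.

Block $J$ sees the gradient $\nabla W(y_J)$. For a test function $\phi$, the process $\phi(z_J)$ is therefore continuous across jumps, and
$$\frac d{dt}\phi(z_J)=A\phi(z_J)-\delta\,v_0^\top\nabla_y\phi(z_J).$$
The chain rule holds at almost every time by Rademacher's theorem and stationarity.

Suppose $e=E[\phi\nabla W]$ is a unit vector. Integration by parts gives $E[\nabla_y\phi]=e$. With $S=\delta\sum_J\phi(z_J)$, we obtain
$$\frac d{dt}\big(e^\top x_0+S\big)=\delta\sum_JA\phi(z_J)-\frac1N\sum_Jv_0^\top\{\nabla_y\phi(z_J)-e\}.\tag{5}$$
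Stationarity of the single-block flow gives $E[A\phi]=0$. By independence, the two terms on the right have norms at most $\|A\phi\|$ and $N^{-1/2}\|\nabla_y\phi\|$, and $\operatorname{Var}S\le\|\phi\|^2$. Integrating (5) proves (4).

Acceleration and Lemma B.1(ii) now give
$$\frac1{\sqrt3\Lambda R}\le\frac1{\mathcal C(U_{N,R})}\le10\left(\frac{2\|\phi\|}{R^2}+\frac{\|A\phi\|+N^{-1/2}\|\nabla_y\phi\|}R\right).$$
Multiply by $R$ and let $N,R\to\infty$. By homogeneity, $|E[\phi\nabla W]|\le18\Lambda\|A\phi\|$ for every test function. The linear map $A\phi\mapsto E[\phi\nabla W]$ is thus well defined and bounded, and the Riesz representation theorem provides $p$. ∎

*Proof of (b).* Subtract a constant so that $E[p]=0$. For a single block, stationarity of $py^\top$ gives $E[pv^\top]=E[\nabla W\,y^\top]=I$. For $u\in C_c^\infty$, put $g=\sum_Jp(\xi_J)^\top\partial_Ju$. In the notation of Lemma B.2,
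$$\mathcal Ag=\sum_{J,K}p(\xi_J)^\top(\partial_J\partial_Ku)\,v(\xi_K)-\nabla U^\top\nabla u.$$
Given $x$, this has mean $\mathcal Lu$. The contributions of distinct sets $\{J,K\}$ are uncorrelated, so its conditional variance is at most $C|\nabla^2u|^2$, with $C$ depending only on the rule. By (7), $m\|g\|^2+\|\mathcal Ag\|^2\le C\|\mathcal Lu\|^2$. Apply Lemma B.2(ii) with $\tau=m^{-1/2}$. ∎

**Lemma B.1.** *Let $s=e^\top x$, with $|e|=1$, have law $N(0,R^2)$, and put $\Delta_t=s(t)-s(0)$.*

*(i) If $\|\Delta_t\|^2\le Mt$ for $t_0\le t\le R^2$, then $\mathcal C(U)\ge R^2/\{5\max(M,t_0,1)\}$.*

*(ii) If for all $t$ we can write $\Delta_t=\Delta_t'+\Delta_t''$ with $\|\Delta_t'\|\le B$ and $E|\Delta_t''|\le\beta t$, then $1/\mathcal C(U)\le10(B/R^2+\beta/R)$.*

*Proof.* Suppose $E\min(1,\Delta_t^2/R^2)\le\epsilon t$ for all $t$. The function $f=\sin(s/R)$ has variance $(1-e^{-2})/2>2/5$ and satisfies $\mathcal E_T(f)\le2\epsilon E[T]$. Hence $1/\mathcal C(U)\le5\epsilon$.

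We always have $\|\Delta_t\|\le t$, so in (i) we can take $\epsilon=\max(M,t_0,1)/R^2$. In (ii), use $\|\Delta_t\|^2\le Bt$ when $t\le B$, and $\min\{1,(a+a')^2\}\le2a^2+2|a'|$ when $t>B$. This gives $\epsilon=2(B/R^2+\beta/R)$. ∎

**Lemma B.2.** *Let $\mathcal A$ be the $L^2$ generator of a measure-preserving flow, and let $T$ be exponential with mean $\tau$.*

*(i) For $f\in L^2$ and $g$ in the domain of $\mathcal A$,*
$$E[f\,\mathcal Ag]^2\le\mathcal E_T(f)\big(\tau^{-2}\|g\|^2+\|\mathcal Ag\|^2\big).\tag{6}$$

*(ii) Let $U$ be $m$-strongly convex and $\mathcal L=\Delta-\nabla U^\top\nabla$. Every $u\in C_c^\infty$ satisfies*
$$\|\nabla^2u\|^2+m\|\nabla u\|^2\le\|\mathcal Lu\|^2,\tag{7}$$
*with the Frobenius norm on matrices. If for each such $u$ there is a $g$ with $E[\mathcal Ag\mid x]=\mathcal Lu$ and $\tau^{-2}\|g\|^2+\|\mathcal Ag\|^2\le M\|\mathcal Lu\|^2$, then $\mathcal C(U)\le M\tau$.*

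The domain of $\mathcal A$ contains every $g\in L^2$ that is absolutely continuous along almost every trajectory with derivative in $L^2$.

*Proof.* The operator $\mathcal A$ is skew-adjoint, and $\mathcal E_T(f)$ is the integral of
$$1-E\cos(\omega T)=\frac{\omega^2}{\tau^{-2}+\omega^2}$$
against the spectral measure of $f$. So (6) is the Cauchy–Schwarz inequality.

Inequality (7) follows from the integrated Bochner formula $\|\mathcal Lu\|^2=\|\nabla^2u\|^2+E[\nabla u^\top\nabla^2U\,\nabla u]$. Under the last hypothesis, (6) gives $E[f\mathcal Lu]^2\le M\mathcal E_T(f)\|\mathcal Lu\|^2$. This yields $\mathrm{gap}_T\ge1/M$, because $\mathcal LC_c^\infty$ is dense among mean-zero functions.

To check the density, let $f\in L^2(\pi)$ be orthogonal to $\mathcal LC_c^\infty$. Elliptic regularity puts $f$ in $H^1_{\rm loc}$. Testing against $\chi^2f$ for a cutoff $\chi$ gives $\|\nabla(\chi f)\|=\|f\nabla\chi\|$. Letting $\chi\to1$ shows that $f$ is constant. ∎

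## C Proof of Theorem 3.2

*Proof.* Away from the origin, $\nabla^2W_*=\nabla\rho\nabla\rho^\top+\rho\nabla^2\rho$. The second term is positive semidefinite with kernel spanned by $y$, and $y^\top\nabla\rho=\rho>0$. The Hessian is thus positive definite and homogeneous of degree zero, so $W_*$ is a potential.

Define
$$r=\sqrt{2W_*(y)+2\iota},\qquad w=y/r-e_1/2,\qquad G(w)=W_*(w+e_1/2).\tag{8}$$
Then $\nabla W_*(y)=r\nabla G(w)$ and $dy\,d\iota=r^{b+1}dr\,dw$. At stationarity, $r$, $w$ and $v$ are independent, and $w$ is uniform on the unit ball. Along trajectories $r$ is constant, and $w$ follows the billiard in that ball.

We need two properties of $G$. First, $G=1/2$ on the unit sphere. Second,
$$G(w)>G(w-2w_1e_1)\quad\text{whenever }w_1>0\text{ and }|w|<1.\tag{9}$$
Indeed, the level set of $G$ through $w$ is a sphere of some radius $t<1$ centered at $-(1-t)e_1/2$, and the mirror image of $w$ lies strictly inside it.

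Let $\phi=r^2\{|w|^2|v|^2-(w^\top v)^2\}$, the squared angular momentum about the center of the current ball. It is conserved. It is also a quadratic form in $(y,r)$, and $|y|\le3r/2$, so it is locally Lipschitz and is a test function. Averaging over $v$ and integrating by parts against $G-1/2$, we find
$$E[\phi\,\partial_1W_*]=(b-1)E[r^3]\,E\big[|w|^2\partial_1G\big]=-2(b-1)E[r^3]\,E[w_1G].$$
This is negative by (9), so (2) has no solution.

By Birkhoff's theorem, the time average of $\nabla W_*$ converges to its conditional expectation given the invariant sets. This limit is correlated with $\phi$ and so is not identically zero. On the other hand, stationarity gives $\{p(t)-p(0)\}/t\to0$ in probability for every measurable $p$. ∎

## D Proof of Theorem 4.1

*Proof (of the upper bounds).* For unit speeds and $b=1$, apply Theorem 3.1(b) with $p=\iota v$.

Now take any partition with blocks of size at most $b$, and put $g=\sum_J\iota_Jv_J^\top\partial_Ju$. Each term vanishes when its block bounces, so $g$ is continuous along trajectories, and
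$$\mathcal Ag=\sum_{J,K}\iota_Jv_J^\top(\partial_J\partial_Ku)v_K-\sum_J(v_J^\top\partial_JU)(v_J^\top\partial_Ju).$$
Given $x$, the mean is $\mathcal Lu$. Distinct sets $\{J,K\}$ again contribute uncorrelated terms, so the variance is at most $C(|\nabla^2u|^2+\sum_J|\partial_JU|^2|\partial_Ju|^2)$.

For $a\in C_c^\infty$, integration by parts gives $\|a\,\partial_iU\|^2=E[a^2\partial_i^2U+2a\,\partial_ia\,\partial_iU]$. Since $\partial_i^2U\le1$, it follows that $\|a\,\partial_iU\|^2\le2\|a\|^2+4\|\partial_ia\|^2$. Taking $a=\partial_ju$ and summing over $i,j$ in a common block,
$$E\sum_J|\partial_JU|^2|\partial_Ju|^2\le2b\|\nabla u\|^2+4\|\nabla^2u\|^2.$$
Also $\|g\|^2=2\|\nabla u\|^2$. Lemma B.2(ii) with $\tau=1$ gives $\mathcal C(U)\le C\kappa$. ∎

*Proof (of the lower bounds).* On $N(0,\kappa I)$, Lemma B.1(ii) with $B=0$ and $\beta=1$ gives $\mathcal C\ge\sqrt\kappa/10$ for every partition.

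In the remaining cases we show $\mathcal C(U_{N,R})\ge cR^2$. This suffices, because a fixed dilation puts $U_{N,R}$ in $\mathcal U_\kappa$ with $\kappa=9L_WR^2$.

For $b\ge2$, take $W=W_*$ and $N=\lceil R^2\rceil$, and normalize the function of Theorem 3.2. Then (4) gives $\|\Delta_t\|\le C(1+t/R)\le C\sqrt t$ for $1\le t\le R^2$, and Lemma B.1(i) applies.

For Gaussian targets, take $N=\lceil R^8\rceil$. By (4) and Lemma B.1(i), it is enough to find, for each large $t$, a test function with
$$E[\phi\nabla W]=e_1,\qquad\|\phi\|^2\le Ct,\qquad\|A\phi\|^2\le C/t,\qquad\|\nabla_y\phi\|^2\le Ct^3.\tag{10}$$
Write $k(s)=(1-|s|)^+$. For $b=1$ with Gaussian velocities, take $W=y^2/2$ and $\phi=y\,k(tv)/E[k(tv)]$. Since $E[k(tv)]\asymp1/t$, this satisfies (10).

For $b=2$, take $W=(y_1^2/a^2+y_2^2)/2$ with $a^2=21/16$, and put $r=\sqrt{2W+2\iota}$. Then $y/r$ follows the billiard in the ellipse with semi-axes $a$ and $1$.

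Consider the inscribed triangle with vertices $(a,0)$ and $(-3a/5,\pm4/5)$, whose sides have lengths $2$, $2$ and $8/5$. At the upper vertex, the normal $(-3/(5a),4/5)$ has inner product $4/5$ with the incoming direction $(-4a/5,2/5)$ and $-4/5$ with the outgoing direction $(0,-1)$. By symmetry, the triangle is a billiard orbit. (See Reznik et al., 2020, for the geometry of such triangles.) The integral of the first coordinate along it is
$$4a/5-24a/25\neq0.$$

The triangle misses the segment between the foci, so its caustic is a confocal ellipse. We use the classical integrability of the elliptic billiard (Tabachnikov, 2005, Chapter 4). Near the oriented chords tangent to this caustic, there are smooth action-angle coordinates $(\lambda,\theta)$ in which the invariant measure is $d\lambda\,d\theta$ and a bounce acts as $\theta\mapsto\theta+\omega(\lambda)$, with $\omega(0)=2\pi/3$.

Let $q\in[0,1]$ be the fraction of the current chord already traveled. The phase $\vartheta=3\theta+q\{3\omega(\lambda)-2\pi\}$ is unchanged modulo $2\pi$ by bounces, and $|A\vartheta|\le C|\lambda||v|/r$. Let $I(3\theta)$ be the integral of the first coordinate along the triangle containing the chord $(0,\theta)$. We have just seen that $I\not\equiv0$.

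Choose a smooth $\chi(r,|v|)\ge0$ with compact support in $(0,\infty)^2$ and positive mean, and set
$$\phi=t\,k(t\lambda)\,\chi(r,|v|)\,I(\vartheta).$$
Its support has probability $O(1/t)$. There we have $|\phi|\le Ct$, $|A\phi|\le C$ and $|\nabla_y\phi|\le Ct^2$, which gives the three inequalities in (10).

The density of $(\lambda,\theta,q)$ is proportional to the chord length. Summing over the three sides of each triangle, we see that $E[\phi\,\partial_1W]$ converges as $t\to\infty$ to a positive multiple of $\int I^2$. Adding the mirror image of $\phi$ under $(y_2,v_2)\mapsto(-y_2,-v_2)$ cancels $E[\phi\,\partial_2W]$. Normalizing then gives (10). ∎

## E Proof of Theorem 4.2

*Proof.* We extend (4) by a forward-backward martingale argument in the manner of Lyons and Zheng (1988). Let $\Pi$ denote averaging over the inertias, and let $H$ be a square-integrable function of the state with $\Pi H=0$.

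Condition on the refreshment times. Newly drawn inertias are independent of the past, and discarded inertias are independent of the future. The values of $H$ just after the refreshments are therefore orthogonal, and so are the values just before. Each of the two sums over $[0,t]$ has norm $\sqrt{\varrho t}\,\|H\|$. The second sum minus $\varrho\int_0^tH\,ds$ is a compensated Poisson integral with the same norm. Hence
$$\Big\|\int_0^tH\,ds\Big\|\le2\sqrt{t/\varrho}\,\|H\|.$$

Equation (5) holds between refreshments, and $\Pi S$ does not jump at them. Suppose $\Pi A\phi=0$. Applying the above to $S-\Pi S$ and to $\delta\sum_JA\phi(z_J)$ gives
$$\|\Delta_t\|\le2\|\phi\|+2\sqrt{\varrho t}\,\|\phi-\Pi\phi\|+2\sqrt{t/\varrho}\,\|A\phi\|+tN^{-1/2}\|\nabla_y\phi\|.\tag{11}$$
Take $N=\lceil R^2\rceil$ and $1\le t\le R^2$. For $0<\varrho\le1$, use $W_*$ and the function of Theorem 3.2. Then (11) gives $\|\Delta_t\|\le C\sqrt t$, as (4) does for $\varrho=0$.

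For $\varrho>1$, use $W=|y|^2/2$ and $\phi=\{\phi_0+k(\iota)\phi_1\}/3$, where now
$$\phi_0=\{(y^\top v)^2-3|v|^2\}y_1,\qquad\phi_1=2|v|^2y_1+(y^\top v)v_1,\qquad k(\iota)=(1+\varrho^{-1})(1-e^{-\varrho\iota}).$$
This is a test function, since $k(0)=0$ and $\phi_0$ is invariant under reflection. We have $E[k]=E[k']=1$ and
$$v^\top\nabla_y(\phi_0+\phi_1)=(y^\top v)\phi_1,$$
so $\Pi A\phi=0$. Gaussian moments give $E[\phi\,y]=e_1$. Finally, $0\le k\le2$, $\operatorname{Var}k\le2/\varrho$ and $E[k'^2]\le2\varrho$. Thus (11) again gives $\|\Delta_t\|\le C\sqrt t$, uniformly in $\varrho$.

Take the product of the two hierarchical targets. For every $\varrho$, Lemma B.1(i) applies to one of its two hyperparameters. ∎

## F Proof of Theorem 4.3

Supplement D gives $\sqrt\kappa/10\le\mathcal C_{\mathcal J}(\kappa)\le C\kappa$ for every partition. It remains to prove the lower bounds in (b) and (c) and the upper bounds in (a).

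*Proof of (b) and (c).* Label the coordinates so that $1,2\in J$ and $3\notin J$. For large $R$, put $\delta=R^{-1/2}$ and
$$U(x)=W_*(y)+\sum_{i\ge3}\frac{x_i^2}{2R^2},\qquad y=(x_1-\delta x_3,\,x_2).$$
Its Hessian lies between $cR^{-2}I$ and $CI$. Let $z=(y,v_1,v_2,\iota_J)$, which is independent of $v_3$ at stationarity. Let $A$ be the operator of planar HBPS dynamics on $W_*$, and let $D=\partial/\partial y_1$ at fixed velocity and inertia. Take $\Gamma,\Gamma_1$ and their bound $M=C\eta^{-k}$ from Lemma F.1. We show that
$$Y=x_3+\delta^{-1}\Gamma(z)+v_3\Gamma_1(z)$$
is nearly conserved. There are three contributions to its variation.

First, write $\partial_JU=f=(\nabla W_*,f')$, where $f'$ collects any further coordinates of the block. Let $v'$ be their velocities, and note that $E|f'|\le C/R$. Between bounces,
$$\dot Y=v_3(1-D\Gamma+A\Gamma_1)-\delta v_3^2D\Gamma_1-(v'^\top f')\big(\delta^{-1}\partial_\iota\Gamma+v_3\partial_\iota\Gamma_1\big).$$
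Since $1/(\delta R)=\delta$, we obtain $E|\dot Y|\le C(\eta+M\delta)$.

Second, consider a bounce of $J$. Reflection against $f_0=(\nabla W_*,0)$ would leave $\Gamma$ and $\Gamma_1$ unchanged, and
$$|\mathsf R_fv_J-\mathsf R_{f_0}v_J|\le2|v_J||f'|/|f|.$$
The weight in (1) is at most $|v_J||f|$. These jumps therefore contribute at most $CM\delta^{-1}E|f'|\le CM\delta$ per unit time.

Third, a bounce of the block $K\ni3$ changes $v_3$ by $2|v_K^\top\partial_KU||\partial_3U|/|\partial_KU|^2$ in absolute value. By (1), the expected variation of $v_3$ per unit time equals $E|\partial_3U|\le C\delta$. This contributes at most $CM\delta$ as well.

Choose $\eta=\delta^{1/(k+1)}$, so that $M\delta\le C\eta$. We have shown that
$$E|Y(t)-Y(0)|\le C\eta t,\qquad\|Y-x_3\|\le2M/\delta\le C\eta R.$$
Lemma B.1(ii) with $s=x_3$ gives $\mathcal C(U)\ge cR/\eta=cR^{1+1/(2k+2)}$. After a fixed dilation, this is (b) with $\alpha=1/(4k+4)$.

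For (c), the proof of Lemma 2.1 applies with the kinetic energy of the other coordinates added to the conserved energy. Now $\dot v_3=-\partial_3U$, so the expected variation of $v_3$ per unit time is again $E|\partial_3U|$. Nothing else changes. ∎

*Proof of (a) for singletons.* The event $\mathcal G=\{\min_i|v_i|\ge1/2\}$ is invariant, and its probability is bounded below in terms of $d$. Put $g=P(\mathcal G)^{-1}1_{\mathcal G}\sum_i(\iota_i/v_i)\partial_iu$. Then
$$\mathcal Ag=\frac{1_{\mathcal G}}{P(\mathcal G)}\Big\{\mathcal Lu+\sum_i(\iota_i-1)\partial_i^2u+\sum_{i\ne j}\frac{\iota_iv_j}{v_i}\partial_i\partial_ju\Big\}.$$
Its conditional mean is $\mathcal Lu$. By (7), Lemma B.2(ii) applies with $\tau=\sqrt\kappa$ and $M=C$. ∎

*Proof of (a) for one block.* Assume $\min U=U(0)=0$, and let $T$ be exponential with mean $\tau=\sqrt\kappa$. Given $h=U+\iota$, the position is uniform on $\Omega_h=\{U\le h\}$, where $|x|\le\tau\sqrt{2h}$. A subscript $h$ denotes conditioning on $h$, so that $\mathcal E_T(f)=E[\mathcal E_h(f)]$.

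Let $u$ solve $u-\tau^2\Delta u=f$ in $\Omega_h$ with Neumann boundary condition. On a convex domain, $u\in H^2$ and $\|\nabla^2u\|_h\le\|\Delta u\|_h$ (Grisvard, 1985, Sections 3.1–3.2). The function $g=v^\top\nabla u$ is absolutely continuous along almost every chord, and the boundary condition makes it continuous across bounces. Its derivative $v^\top\nabla^2u\,v$ has conditional mean $\Delta u$. Put
$$Q_h=\|f-u\|_h^2+\tau^2\|\nabla u\|_h^2=-\tau^2E_h[f\Delta u].$$
Then (6) gives $Q_h^2\le C\mathcal E_h(f)Q_h$, and hence $Q_h\le C\mathcal E_h(f)$.

The Poincaré constant of a convex body is at most its squared diameter divided by $\pi^2$ (Payne and Weinberger, 1960). Applying this to $u$ yields
$$\operatorname{Var}_hf\le C(1+h)\mathcal E_h(f).\tag{12}$$

We treat high levels separately. For $h\ge2$, convexity places the set $\{\iota<1\}$ inside $\Omega_h\setminus(1-1/h)\Omega_h$. Since $\frac d{dt}\int_{t\Omega_h}u^2=t^{-1}\int_{t\Omega_h}\operatorname{div}(u^2x)$, we get
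$$E_h[u^2;\iota<1]\le Ch^{-1/2}\big(\|u\|_h^2+\tau^2\|\nabla u\|_h^2\big)\le Ch^{-1/2}\|f\|_h^2.$$
Use $f^2\le2(f-u)^2+2u^2$ and integrate over $h>h_0\ge2$ to obtain
$$(1-e^{-1})E[f^2;U>h_0]\le C\mathcal E_T(f)+Ch_0^{-1/2}\|f\|^2.$$
Fix $h_0$, depending only on $d$, so large that $E[f^2;U>h_0]\le C\mathcal E_T(f)+\|f\|^2/2$ for every $f$.

Subtract a constant so that $\int_{\Omega_{h_0}}f\,dx=0$, and let $Z=\int e^{-U}$. For every $h\ge h_0$,
$$E[f^2;U\le h_0]\le Z^{-1}\int_{\Omega_{h_0}}f^2\,dx\le Z^{-1}|\Omega_h|\operatorname{Var}_hf.$$
The density of $h$ is $Z^{-1}|\Omega_h|e^{-h}$. Integrating over $[h_0,h_0+1]$ and using (12) bounds the left side by $C\mathcal E_T(f)$. Thus $\operatorname{Var}_\pi f\le\|f\|^2\le C\mathcal E_T(f)$, and $\mathcal C(U)\le C\sqrt\kappa$. ∎

The last lemma is an instance of two-frequency averaging (Lochak and Meunier, 1988), carried out explicitly. The function $\Gamma$ is a conserved quantity that on average registers the displacement of the table, and $\Gamma_1$ corrects for the oscillating remainder.

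**Lemma F.1.** *Consider planar HBPS dynamics on $W_*$, with a rotation-invariant velocity law satisfying $P(|v|\notin[\eta,1/\eta])\le C\eta$ for all $\eta>0$. There is a universal $k$ such that, for every $\eta\in(0,1/8)$, there are test functions $\Gamma,\Gamma_1$, with supremum norms and Lipschitz constants at most $C\eta^{-k}$, for which*
$$A\Gamma=0,\qquad E|1-D\Gamma+A\Gamma_1|\le C\eta.$$

*Proof.* **Coordinates.** Use (8), and write
$$v=\sigma(\cos\theta,\sin\theta),\qquad w=q(\cos\theta,\sin\theta)+\lambda(-\sin\theta,\cos\theta),\qquad|q|\le\ell=\sqrt{1-\lambda^2}.$$
The variables $(r,\sigma,\lambda)$ are conserved, and $A=(\sigma/r)\partial_q$. A bounce sends $(q,\theta)=(\ell,\theta)$ to $(-\ell,\theta+\omega)$, where $\omega=\pi+2\arcsin\lambda$. The density of $\lambda$ is $2\ell/\pi$. Given the conserved variables, $(q,\theta)$ is uniform, and a bar will denote the average over it.

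Differentiating (8) gives $Dr=F$ and $D\lambda=V/r$, where
$$F=\partial_1G(w),\qquad V=-(1-F/2)\sin\theta-\lambda F.$$
Both are bounded Lipschitz functions of $(q,\lambda,\theta)$.

**The averaged motion.** Put $\psi(\lambda)=-\int_\lambda^1\ell\bar F$. Let $a_1(r)$ and $a_2(\lambda)$ be smooth, with $a_1$ compactly supported in $(0,\infty)$. The integral of $D(a_1a_2)$ against $dy\,d\iota=r^3dr\,dq\,d\lambda$ vanishes. Averaging over $\theta$ and integrating by parts in $r$ gives $\int(a_2'\bar V-3a_2\bar F)\ell\,d\lambda=0$. Therefore
$$\bar F=\psi'/\ell,\qquad\bar V=-3\psi/\ell.\tag{13}$$

Let $m(t)$ and $j(t)$ be the averages of $F$ and of $Gw_1/t$ over the circle $|w|=t$. The divergence theorem gives $tm=(tj)'$. We have $j(t)=O(t)$ and $j(1)=0$, and $j>0$ on $(0,1)$ by (9). For $0<\lambda<1$, polar coordinates and integration by parts yield
$$\psi(\lambda)=-\int_\lambda^1t\,m(t)\arccos(\lambda/t)\,dt=\lambda\int_\lambda^1\frac{j(t)}{\sqrt{t^2-\lambda^2}}\,dt.$$
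So $\psi>0$ on $(0,1)$, and $\psi\asymp\lambda$ near zero. Since $\bar F$ is even, $\psi$ is odd.

On the unit circle, $F=w_1/(1+w_1/2)$, which has negative mean. Hence $\bar F(\lambda)\to m(1)<0$ as $\lambda\to1$, and $\psi\asymp\ell^3$ there. Altogether,
$$\psi\asymp\lambda\ell^3\ \text{ on }(0,1),\qquad|\bar V|\asymp|\lambda|\ell^2\ \text{ on }(-1,1).\tag{14}$$

**Construction of $\Gamma$.** Define an even function $\gamma$ by
$$\gamma(\lambda)=-\tfrac13\psi(\lambda)^{1/3}\int_{1/2}^\lambda\ell\,\psi^{-4/3},\qquad0<\lambda<1.$$
By (14), the integral is $O(\lambda^{-1/3})$ near $0$ and $O(1/\ell)$ near $1$, so $\gamma$ is bounded. By (13),
$$\bar F\gamma+\bar V\gamma'=1.\tag{15}$$

Choose a smooth cutoff $\chi(r,\sigma,\lambda)\in[0,1]$, supported where $r,\sigma\in[\eta,2/\eta]$ and $|\lambda|\in[\eta,1-\eta]$, and equal to one where $r,\sigma\in[2\eta,1/\eta]$ and $|\lambda|\in[2\eta,1-2\eta]$. We can arrange that $|r\partial_r\chi|\le C$ and that its derivatives of order $i\le2$ are $O(\eta^{-i})$.

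Set $\Gamma=r\gamma(\lambda)\chi$, which is conserved. By (15),
$$\overline{D\Gamma}=\chi+\gamma\big(\bar F\,r\partial_r\chi+\bar V\,\partial_\lambda\chi\big).$$
This is bounded, because (14) gives $|\bar V|\le C\eta$ wherever $\partial_\lambda\chi\ne0$. It equals one outside an event of probability $O(\eta)$. Hence
$$E|1-\overline{D\Gamma}|\le C\eta.\tag{16}$$

**Construction of $\Gamma_1$.** Suppressing the conserved variables, put
$$H=D\Gamma-\overline{D\Gamma}=(F-\bar F)\partial_r\Gamma+r^{-1}(V-\bar V)\partial_\lambda\Gamma,\qquad g(\theta)=\int_{-\ell}^\ell H\,dq.$$
On the support of $\chi$, each of $r,\sigma,\ell,|\bar V|$ is at least $c\eta$, and $\gamma'=(1-\bar F\gamma)/\bar V$. So $\Gamma$, $H$ and $g$ have supremum norms and Lipschitz constants at most $M_0=C\eta^{-k_0}$, for a universal $k_0$. The derivatives of our coordinates with respect to $(y,v,\iota)$ obey the same bound there.

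For an integer $n\geq1$, define
$$g_n(\theta)=\frac1n\sum_{i=0}^{n-1}g(\theta+i\omega),\qquad B(\theta)=-\sum_{i=0}^{n-1}\Big(1-\frac{i+1}n\Big)g(\theta+i\omega),$$
so that $B(\theta+\omega)-B(\theta)=g-g_n$. Set
$$\Gamma_1=\frac r\sigma\left\{B(\theta)+\int_{-\ell}^q\Big(H-\frac{g_n}{2\ell}\Big)dq'\right\}.$$
Its value at $q=\ell$ is $(r/\sigma)B(\theta+\omega)$, which is also its value after the bounce. It is therefore a test function, with supremum norm and Lipschitz constant bounded by a fixed power of $nM_0$. Moreover,
$$1-D\Gamma+A\Gamma_1=1-\overline{D\Gamma}-\frac{g_n}{2\ell}.\tag{17}$$

It remains to bound the last term. The function $g$ has mean zero in $\theta$, and its $l$th Fourier coefficient is at most $M_0/|l|$ in modulus. Also $d\lambda\le d\omega/2$, and for $l\ne0$,
$$\int_0^{2\pi}\Big|\frac1n\sum_{i=0}^{n-1}e^{\sqrt{-1}\,il\omega}\Big|^2d\omega=\frac{2\pi}n.$$
Parseval's identity gives $\iint g_n^2\,d\theta\,d\lambda\le CM_0^2/n$ for every $r$ and $\sigma$. The factor $1/\ell$ cancels against the density of $\lambda$, so $E|g_n/(2\ell)|\le CM_0n^{-1/2}$. Taking $n=\lceil M_0^2/\eta^2\rceil$ and combining (16) with (17) completes the proof. ∎
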